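# A short proof of finite termination for non-degenerate runs of an optimal design algorithm on compact sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the algorithm of Pronzato and Zhigljavsky (2014) for optimal design on a compact set, which alternates between approximate optimization of weights and updating of the support. Under their assumptions, we show that it stops at an ε-optimal design unless the efficiency of its iterates tends to zero. The proof consists of one passage to the limit, along a subsequence that realizes the upper limit of the criterion values. The exception cannot occur under the premise with which the original proof begins. Nor can it occur when the weight optimizer never worsens the current design, or, with any weight optimizer, for the criteria log det M and −trace(M⁻¹). Two examples show that it can occur otherwise, so that the original statement needs such a qualification.

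## 1 Introduction and motivation

An optimal design on a compact set can be approached by repeating three operations: optimize the weights on a finite set, discard the points of zero weight, and add a point where the directional derivative of the criterion is large. In convex programming this is known as simplicial decomposition; see Holloway (1974) and von Hohenbalken (1977). Versions for design problems were studied by Yang et al. (2013) and by Pronzato and Zhigljavsky (2014), hereafter PZ. The main convergence result of PZ, their Theorem 3, asserts finite termination when the weights are optimized with tolerances that tend to zero.

Three types of argument are commonly used for such methods.

(i) *Separation.* If no point is ever discarded, the added points stay apart from each other, and compactness limits their number; see Kelley (1960) and Theorem 2 of PZ.

(ii) *Guaranteed progress.* A Lipschitz condition on the gradient gives a quadratic lower bound for the criterion along the vertex direction of Frank and Wolfe (1956), Wynn (1970) and Fedorov (1972). Optimizing the step yields a fixed gain, which eventually exceeds the tolerance. This is the route taken by PZ for their Theorem 3.

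(iii) *Limit points.* One shows that the criterion values converge, typically by monotonicity, and then that a non-optimal limit point could be improved; see Zangwill (1969).

Larsson et al. (2015) analyse a general column generation scheme, including versions with inexact solutions and with column dropping. The work closest to ours is that of Schmid et al. (2024). They treat design algorithms with approximate weights, with and without removal of points, and already obtain termination results without a Lipschitz condition. Schmid et al. (2026) consider constrained problems with nested sets of points.

Our proof is of type (iii), and we claim no novelty for the use of compactness. The simplification comes from the choice of the limit point. If it realizes the *upper limit* of the criterion values, then the successors of the selected iterates cannot do better in the limit, by the definition of an upper limit. The quadratic bound, step length and accumulation of gains in (ii) become unnecessary. So does the preliminary proof of convergence in (iii), and the tolerances need not be summable.

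One qualification is unavoidable. The proof in PZ opens by asserting that discarding the points of zero weight leaves the best attainable criterion value unchanged. This premise serves to keep the iterates in a fixed level set. It holds for exactly optimal weights, but may fail for approximate ones, and **Theorem 3 of PZ is false as printed if the weight optimizer is only required to meet its tolerance**. We therefore do not prove that literal statement. We prove it for every run whose efficiency does not tend to zero. This includes all runs that satisfy the premise, and leaves out only runs for which the conclusion is false.

Section 2 fixes the assumptions. Section 3 contains the proof and conditions that exclude the exceptional runs. Section 4 exhibits such a run, and Sect. 5 concludes. The two appendices are not needed for the proof of the main theorem.

## 2 Notation and problem statement

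Let $\mathcal X\subset\mathbb R^d$ be compact. Write $\mathbb M^{\ge}$ and $\mathbb M^{>}$ for the sets of symmetric non-negative definite and positive definite $p\times p$ matrices, and $\|\cdot\|$ for the Frobenius norm. Given a continuous map $\mu:\mathcal X\to\mathbb M^{\ge}$, a design $\xi$ (a probability measure on $\mathcal X$) has information matrix
$$M(\xi)=\int_{\mathcal X}\mu(x)\,\xi(dx).$$
These matrices form a compact convex set. We call $\xi$ nonsingular when $M(\xi)\in\mathbb M^>$.

As in PZ, the criterion $\Phi:\mathbb M^{\ge}\to\mathbb R\cup\{-\infty\}$ is concave and isotonic for the Loewner ordering, and is finite and differentiable on $\mathbb M^>$. Let $\psi$ be the inverse of the increasing function $a\mapsto\Phi(aI_p)$. The function $\Phi^+=\psi\circ\Phi$ is assumed to be positively homogeneous, concave, positive on $\mathbb M^>$ and zero at singular matrices. These assumptions are in force throughout. The gradient $\nabla\Phi$ is continuous on $\mathbb M^>$, since a differentiable concave function on an open convex set is continuously differentiable (Rockafellar, 1970, Corollary 25.5.1).

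Put $\phi(\xi)=\Phi[M(\xi)]$, $\phi^+(\xi)=\Phi^+[M(\xi)]$ and $\phi^*=\sup_\xi\phi(\xi)<\infty$. The efficiency of $\xi$ is $\phi^+(\xi)/\sup_\nu\phi^+(\nu)$. We shall need *either one* of the following conditions.

**(C)** $\Phi^+$ is continuous on $\mathbb M^{\ge}$.

**(L)** For every $c$ with $\inf_\xi\phi(\xi)<c<\phi^*$, the gradient $\nabla\Phi$ is bounded and Lipschitz continuous on $\mathbb M(c)=\{M\in\mathbb M^>:\Phi(M)\ge c\}$.

Condition (C) holds for the usual criteria, including D- and A-optimality. Condition (L) is the one assumed by PZ.

For a nonsingular $\xi$, the derivative of $\phi$ in the direction of the delta measure $\delta_x$ is
$$F(\xi,x)=\operatorname{trace}\{[\mu(x)-M(\xi)]\nabla\Phi[M(\xi)]\}.$$
By concavity, every design $\nu$ satisfies
$$\phi(\nu)\le\phi(\xi)+\int_{\mathcal X}F(\xi,x)\,\nu(dx).\tag{1}$$
The design $\xi$ is called $\epsilon$-optimal when $\max_{x\in\mathcal X}F(\xi,x)<\epsilon$. In that case (1) gives $\phi(\xi)>\phi^*-\epsilon$.

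## 3 Algorithms

We keep the names used by PZ. The weight optimizer $A_0$ receives a tolerance $\eta>0$ and a finite set $X$ that supports a nonsingular design. It returns a nonsingular design $\xi=A_0[X,\eta]$ on $X$ with $\max_{x\in X}F(\xi,x)\le\eta$.

### 3.1 Termination of the main algorithm

**Algorithm $A_2$.** Fix $\epsilon>0$ and positive numbers $\gamma_k\to0$.

Step 0) Take a finite set $X_0\subset\mathcal X$ whose uniform measure $\nu_0$ is nonsingular, and put $k=0$.

Step 1) Let $\xi_k=A_0[X_k,\gamma_k\epsilon]$, and let $S_k$ be its support.

Step 2) Let $x_k^*$ maximize $F(\xi_k,\cdot)$ over $\mathcal X$.

Step 3) Stop if $F(\xi_k,x_k^*)<\epsilon$. Otherwise put $X_{k+1}=S_k\cup\{x_k^*\}$, increase $k$ by one and return to step 1.

Write $\phi_k=\phi(\xi_k)$, $M_k=M(\xi_k)$ and $\mu_k=\mu(x_k^*)$. We call a run *degenerate* if it produces an infinite sequence of designs whose efficiency tends to zero, that is, if $\phi^+(\xi_k)\to0$.

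**Theorem 1** *Assume (C) or (L). Every non-degenerate run of $A_2$ is finite, and its last design $\xi_k$ is $\epsilon$-optimal. In particular, $\phi_k>\phi^*-\epsilon$.*

*Proof.* The test at step 3 is the definition of $\epsilon$-optimality, so only termination needs proof. Suppose that a non-degenerate run is infinite, and put
$$h_k(\alpha)=\Phi[(1-\alpha)M_k+\alpha\mu_k],\qquad 0\le\alpha\le1/2 .$$
The design $(1-\alpha)\xi_k+\alpha\delta_{x_k^*}$ is supported on $X_{k+1}$. Inequality (1) at $\xi_{k+1}$ and the failure of the stopping test therefore give, respectively,
$$h_k(\alpha)\le\phi_{k+1}+\gamma_{k+1}\epsilon\qquad\text{and}\qquad h_k'(0)=F(\xi_k,x_k^*)\ge\epsilon.\tag{2}$$

Let $\bar\phi=\limsup_k\phi_k$. Non-degeneracy means that $\psi(\bar\phi)>0$. By compactness there is a subsequence along which $\phi_k\to\bar\phi$, $M_k\to M$ and $\mu_k\to N$. Under (C) we have $\Phi^+(M)=\psi(\bar\phi)>0$, so $M$ is nonsingular. Setting $h(\alpha)=\Phi[(1-\alpha)M+\alpha N]$ and passing to the limit in (2), we get
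$$h(\alpha)\le\bar\phi=h(0)\ \text{ for all }\alpha\in[0,1/2]\qquad\text{and}\qquad h'(0)\ge\epsilon,\tag{3}$$
a contradiction.

Under (L), nothing changes if $M$ is nonsingular. If $M$ is singular, we define $h$ as the limit of the $h_k$ instead. Indeed, $\inf\phi^+=0$ in this case, so (L) applies to the level $c$ with $\psi(c)=\psi(\bar\phi)/3$. Far enough along the subsequence, concavity of $\Phi^+$ places $(1-\alpha)M_k+\alpha\mu_k$ in $\mathbb M(c)$ for all $\alpha\le1/2$. By (L), the derivatives $h_k'$ are then uniformly Cauchy. As $h_k(0)\to\bar\phi$, the $h_k$ converge in $C^1[0,1/2]$, and their limit again satisfies (3). ∎

**Remark 1** The proof uses only the inequality $F(\xi_k,x_k^*)\ge\epsilon$, not the maximality of $x_k^*$. With $\epsilon/2$ in place of $\epsilon$, it thus also shows that every non-degenerate run of the grid-based algorithm $A_3$ of PZ is finite.

### 3.2 Exclusion of degenerate runs

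Let $\phi^*(X)$ denote the supremum of $\phi$ over the designs supported on $X$. Case (i) below is Theorem 3 of PZ with the premise of its proof made explicit. Cases (iii) and (iv) put no further requirement on $A_0$.

**Corollary 1** *Assume (C) or (L). Algorithm $A_2$ stops at an $\epsilon$-optimal design in each of the following cases.*

*(i) $\phi^*(S_k)=\phi^*(X_k)$ for all $k$.*

*(ii) $\phi_{k+1}\ge\phi_k$ for all $k$, as happens when $A_0$ is an ascent method started at the previous design.*

*(iii) $\sum_k\gamma_k<\infty$, and $\Phi(aI_p)\to-\infty$ as $a\to0$.*

*(iv) $\Phi(M)=\log\det M$, or $\Phi(M)=-\operatorname{trace}(M^{-q})$ with $q$ a positive integer.*

*Proof.* By Theorem 1, it suffices to show that $\phi^+(\xi_k)$ cannot tend to zero.

In case (i), $S_k\subset X_{k+1}$ makes $\phi^*(X_k)$ non-decreasing. Then (1) gives $\phi_k\ge\phi(\nu_0)-\gamma_k\epsilon$, and so $\liminf\phi^+(\xi_k)\ge\phi^+(\nu_0)>0$.

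In case (ii), $\phi^+(\xi_k)\ge\phi^+(\xi_0)>0$.

In case (iii), (2) with $\alpha=0$ gives $\phi_k\ge\phi_0-\epsilon\sum_j\gamma_j$, whereas a degenerate run would have $\phi_k\to-\infty$.

Case (iv) follows from a rescaling, given in Appendix A. ∎

### 3.3 The algorithm without removal of points

The prototype $A_1$ of PZ is obtained from $A_2$ by using the constant tolerance $\epsilon/2$ at step 1 and the update $X_{k+1}=X_k\cup\{x_k^*\}$ at step 3. Their Theorem 2, which concerns $A_1$, needs no qualification. We include it for completeness. The separation argument is theirs, except that we derive the bound on the gradient from concavity.

**Theorem 2** *Algorithm $A_1$ stops at an $\epsilon$-optimal design. Neither (C) nor (L) is required.*

*Proof.* Put $N=M(\nu_0)\in\mathbb M^>$ and $G_k=\nabla\Phi(M_k)$, which lies in $\mathbb M^\ge$ by isotonicity. Since $X_0\subset X_k$, concavity gives
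$$\Phi(N/2)\le\phi_k+\operatorname{trace}[G_k(N/2-M_k)]\le\phi^*+\epsilon/2-\tfrac12\operatorname{trace}(G_kN),$$
so the $G_k$ are bounded. In an infinite run we would have, for all $j<k$,
$$\epsilon/2\le F(\xi_k,x_k^*)-F(\xi_k,x_j^*)\le\|G_k\|\,\|\mu_k-\mu_j\|.$$
The bounded sequence $(\mu_k)$ would then have no convergent subsequence. ∎

## 4 Examples

### 4.1 Description

Take $p=3$, $s_0=1/100$ and $\mathcal X=\bigcup_{j=0}^2[j,j+s_0]$. Intervals and diagonal positions are indexed modulo 3. For continuous non-negative functions $u,v,w$ to be chosen, let $\mu(j+s)$ be the diagonal matrix with entries $u(s),v(s),w(s)$ in positions $j,j+1,j+2$. (Elementary matrices of rank larger than one are allowed in PZ.)

Suppose that points $z_k=(k\bmod3)+s_k$, with $\mu(z_k)$ nonsingular, satisfy for all $k$:

(a) $z_{k+1}$ maximizes $F(\delta_{z_k},\cdot)$ over $\mathcal X$, and the maximum is at least $\epsilon$;

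(b) $F(\delta_{z_{k+1}},z_k)\le\gamma_{k+1}\epsilon$.

By (b), $\delta_{z_{k+1}}$ is a valid output of $A_0$ on $\{z_k,z_{k+1}\}$. For instance, an optimizer initialized at the newest point passes its test at once. By (a), the choices $X_0=\{z_0\}$, $\xi_k=\delta_{z_k}$ and $x_k^*=z_{k+1}$ then form an infinite run of $A_2$.

### 4.2 Results and discussion

Consider the homogeneous A-criterion $\Phi(M)=\Phi^+(M)=3/T$, where $T=\operatorname{trace}(M^{-1})$. Its gradient is $3P^2$, with $P=M^{-1}/T$ and $\|P\|\le1$. On the convex set $\mathbb M(c)$, $c>0$, we have $T\le3/c$, and the differential
$$dP=T\,[P\operatorname{trace}(P^2dM)-P\,dM\,P]$$
has norm at most $2T\|dM\|$. The gradient is therefore bounded and Lipschitz continuous there. Both (C) and (L) hold.

Choose $(u,v,w)=(1-s^2,\,s^2,\,s)$. At $M=\mu(j+s)$ with $s>0$, we have
$$0\le\operatorname{trace}[M\nabla\Phi(M)]=\Phi(M)\le3s^2.$$
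The diagonal of $\nabla\Phi(M)$, in positions $j,j+1,j+2$, is $C\cdot(\rho,1,s^2)$, where
$$\rho=\frac{s^4}{(1-s^2)^2},\qquad C=\frac{3}{[1+s+s^2/(1-s^2)]^2}\in[2,3].$$
For the point $x$ with parameter $r\in[0,s_0]$ in each of the three intervals, this gives
$$\frac{\operatorname{trace}[\mu(x)\nabla\Phi(M)]}{C}=\begin{cases}\rho(1-r^2)+r^2+s^2r&\text{in interval }j,\\ 1+\rho r-(1-s^2)r^2&\text{in interval }j+1,\\ \rho r^2+r+s^2(1-r^2)&\text{in interval }j+2.\end{cases}$$
The first and third expressions are smaller than 1. The second has a maximum larger than 1, attained only at $r=s^4/[2(1-s^2)^3]\in(0,s/2]$. We therefore define
$$s_{k+1}=\frac{s_k^4}{2(1-s_k^2)^3}.$$
Then $z_{k+1}$ is the unique maximizer in (a), and the maximum exceeds $2-3s_k^2>1$. The third expression, with $s=s_{k+1}$ and $r=s_k$, gives
$$F(\delta_{z_{k+1}},z_k)\le3(s_k+2s_k^2)\le6s_k<2^{-k-2}.$$
Thus (a) and (b) hold for $\epsilon=1$ and any $\gamma_k\ge2^{-k-1}$, for example $\gamma_k=2^{-k-1}$ or $\gamma_k=1/(k+2)$.

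The run never stops, although the assumptions of PZ are met. Every design on $X_k$ is so poor that an absolute tolerance lets $A_0$ discard a useful point. In this example $\Phi$ is finite at singular matrices. Appendix B shows that, with non-summable tolerances, failure is also possible when $\Phi$ tends to $-\infty$ there.

## 5 Conclusion

Finite termination of non-degenerate runs of $A_2$ follows from the two inequalities (2), read at a limit point where the criterion is largest. Degenerate runs exist, but they are excluded by the premise used in the original proof. In practice they are avoided by starting an ascent method for the weights at the previous design.

The argument is qualitative. It gives no bound on the number of iterations, and for that purpose Lipschitz estimates such as those in Remark 2 of PZ and in Schmid et al. (2024) remain useful. We have also not examined the merging of nearby points in algorithm $A_4$ of PZ.

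## Appendix A: Proof of Corollary 1(iv)

Put $q=0$ for $\log\det$, so that in all cases $\nabla\Phi(M)=\kappa M^{-q-1}$ with $\kappa=\max(q,1)$. Suppose that the run is degenerate. The smallest eigenvalue $\lambda_k$ of $M_k$ then tends to zero, since $\lambda_k\le\Phi^+(M_k)$.

Let $B_k=M_k/\lambda_k$, whose smallest eigenvalue is 1, let $D_k=\mu_k-M_k$, and let $b>0$ be the smallest eigenvalue of $M(\nu_0)$. As $\nabla\Phi(B_k)$ is a positive multiple of $\nabla\Phi(M_k)$, the maximality of $x_k^*$ gives, for large $k$,
$$\operatorname{trace}[D_k\nabla\Phi(B_k)]\ge\kappa\operatorname{trace}\{[M(\nu_0)-M_k]B_k^{-q-1}\}\ge\kappa(b-p\lambda_k)\ge b/2 .$$
The $D_k$ are bounded. The second derivatives of $\Phi$ at $B$ are polynomials in the entries of $B^{-1}$, so they are bounded on $\{B:B\succeq I_p/2\}$. Hence there is a fixed $t>0$ such that $\Phi(B_k+tD_k)-\Phi(B_k)\ge tb/4$ for large $k$. Taking $\alpha=t\lambda_k$ in (2), we obtain for large $k$
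$$\phi_{k+1}+\gamma_{k+1}\epsilon-\phi_k\ge\lambda_k^{-q}\,[\Phi(B_k+tD_k)-\Phi(B_k)]\ge tb/4 .$$
The sequence $(\phi_k)$ is thus eventually increasing, which contradicts degeneracy. ∎

## Appendix B: A degenerate run for a criterion unbounded below

For a symmetric matrix $B$, let $B_+$ be its projection onto $\mathbb M^\ge$. The map $B\mapsto B_+$ is 1-Lipschitz. The function $\|B_+\|$ is the distance from $B$ to the cone $-\mathbb M^\ge$, so it is convex, positively homogeneous and isotonic, and its square has gradient $2B_+$. It follows that
$$H(M)=\max\{t\ge0:\|(2tI_3-M)_+\|\le t\},\qquad M\in\mathbb M^\ge,$$
is concave, positively homogeneous and isotonic, with $\lambda_{\min}(M)/2\le H(M)\le\lambda_{\min}(M)$.

For $M\in\mathbb M^>$, the matrix $Q=(2H(M)I_3-M)_+/H(M)$ has norm 1 and hence trace at least 1. The implicit function theorem, applied to $\|(2tI_3-M)_+\|^2=t^2$, gives
$$\nabla H(M)=\frac{Q}{2\operatorname{trace}Q-1}.$$
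Thus $\|\nabla H\|\le1$ and $H$ is Lipschitz continuous. On $\{H\ge a\}$, $a>0$, the matrix $Q$ is the normalization of a Lipschitz function of norm at least $a$. So $Q$ and $\nabla H$ are Lipschitz continuous there.

Now let $\Phi=g\circ H$, where
$$g(t)=\int_1^t\frac{d\tau}{\tau\log(1+1/\tau)},\qquad g(0)=g(0^+)=-\infty .$$
The function $g$ is increasing and concave, and $g'$ is bounded and Lipschitz continuous on each $[a,\infty)$, $a>0$. The criterion therefore meets the assumptions of Sect. 2, with $\Phi^+=H/H(I_3)$, and the bounds in (L) hold for every real $c$.

In the setting of Sect. 4.1, take $(u,v,w)=(1,s,2s)$ and $s_k=2^{-k}s_0$. At $M=\mu(j+s)$ with $s>0$ we have $H(M)=s$, and $\nabla H(M)$ is the projector onto coordinate $j+1$. Hence
$$F(\delta_{j+s},x)=g'(s)\,[\{\mu(x)\}_{j+1,j+1}-s],$$
which is maximized at every point of interval $j+1$. Moreover,
$$F(\delta_{z_k},z_{k+1})=g'(s_k)(1-s_k)\ge\frac{99}{\log101}>5,\qquad F(\delta_{z_{k+1}},z_k)=\frac{3}{\log(1+100\cdot2^{k+1})}<\frac5{k+3}.$$
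Conditions (a) and (b) hold with $\epsilon=5$ and $\gamma_k=1/(k+2)$, and the run is infinite.
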